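# Pareto-Optimal and Agile U-Calibration via Randomized Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

U-calibration asks for one sequence of forecasts with low regret under every proper loss. Against the best fixed forecast, the optimal regret over $K$ outcomes and $T$ rounds is $\Theta(\sqrt{KT})$. Against a benchmark that changes over time, the optimal multiclass rate has remained unknown. We determine it for $K\ge 100\log T$. Our forecaster, BetaForecast, is a running average with Beta-distributed learning rates, an update taken from agile randomized Q-learning. With window $W$, its regret against benchmarks with $S$ switches is $O(T\sqrt{K/W}+SW)$ for every bounded proper loss. Conversely, for every forecaster there is a window at which BetaForecast does as well, up to a universal constant, for all $S$ at once. The minimax regret for $1\le S\le T/K$ is therefore $\Theta((KS)^{1/3}T^{2/3})$, whereas a learner who knows the loss achieves $\widetilde O(\sqrt{KST})$. The results extend to Hölder losses, and a polynomial gap already appears with four outcomes.

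## 1 Introduction

A public forecast is used by many decision makers whose objectives the forecaster does not know. Best responding to the forecast induces a proper loss, so serving all users means having low regret under all proper losses. This goal is called *U-calibration* (Kleinberg et al., 2023). The optimal regret for bounded losses is $\Theta(\sqrt{KT})$ (Luo et al., 2024). One forecaster can attain it while adapting to the smoothness of the loss (Dewasurendra, 2026; Frongillo et al., 2026b).

These guarantees compare with the best *fixed* forecast, which is a weak benchmark in a changing environment. When the loss is known, stronger benchmarks cost little. The best constant forecast on an interval is its empirical distribution, and there are at most $(T+1)^K$ such distributions. A strongly adaptive experts algorithm over them (Daniely et al., 2015) has regret $\widetilde O(\sqrt{K(S+1)T})$ against all benchmarks with $S$ switches, without knowing $S$.

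Such algorithms consult the loss to decide what to forget, which a U-calibrated forecaster cannot do. Loss-agnostic tracking at the rate $\sqrt T$ is available for binary outcomes (Okoroafor et al., 2025) and for a finite list of agents with finitely many actions (Bechavod et al., 2025). To our knowledge, the general question has remained open:

> *How well can one forecaster **track a changing benchmark** under **all proper losses**, and what does this agility cost when the benchmark is fixed?*

### 1.1 Main contribution

We answer this question using the randomized learning rates of Wang et al. (2025), which forget old data quickly while keeping the estimate random.

- **An agile forecaster.** With window $W$, BetaForecast has regret $O(T\sqrt{K/W}+SW)$ for all bounded proper losses. The same forecasts have smaller regret for Hölder losses.
- **The entire Pareto frontier.** For $K\ge100\log T$, every forecaster is dominated by BetaForecast with some window, up to a universal constant. In particular, any forecaster with static regret $O(\sqrt{KT})$ has *linear* regret against a single switch.
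- **Minimax rates.** In this regime the optimal regret with $1\le S\le T/K$ switches is $\Theta((KS)^{1/3}T^{2/3})$. For Lipschitz losses and $T\ge K^2$, one switch raises the optimal regret from $\Theta(\log T)$ to $\Theta(\sqrt T)$.
- **Small alphabets.** For each fixed $K\ge4$, one switch forces regret $\Omega(T^{(2K-4)/(3K-5)})$. The exponent is $4/7$ at $K=4$ and tends to $2/3$.

Table 1 places these results next to the closest prior work.

| Key property | Luo et al. (2024) | Frongillo et al. (2026b) | Bechavod et al. (2025) | This work |
|---|:-:|:-:|:-:|:-:|
| Covers all bounded proper losses | ✓ | ✓ | ✗ | ✓ |
| Same forecaster adapts to Hölder losses | ✗ | ✓ | ✗ | ✓ |
| Switching benchmarks | ✗ | ✗ | ✓ | ✓ |
| Optimal trade-off between static and switching regret | ✗ | ✗ | ✗ | ✓ |

*Table 1: Guarantees for multiclass forecasters that serve many losses. Our optimality claim is for $K\ge100\log T$.*

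### 1.2 Related works

**U-calibration.** Frongillo et al. (2026a) first combined $\sqrt T$-type regret for bounded losses with logarithmic regret for smooth ones. Dewasurendra (2026) obtained the optimal dependence on $K$ by drawing forecasts from the Bayesian bootstrap (Rubin, 1981). Frongillo et al. (2026b) extended that analysis to all proper losses, including the Hölder classes used here. Our upper bound follows Dewasurendra's plan, an exact identity followed by a total variation estimate. We prove both steps anew because our forecasts are not Dirichlet distributed.

**Changing environments.** Switching and interval regret go back to Herbster and Warmuth (1998) and Hazan and Seshadhri (2009). For $K=2$, the omniprediction bound of Okoroafor et al. (2025), with the round index as context, gives switching regret $\widetilde O(\sqrt{(S+1)T})$. The bounds of Bechavod et al. (2025) grow with the number of actions and the logarithm of the number of agents. Liu et al. (2026) study calibration error under non-stationarity, which is a different criterion. Obstacles to adaptation are known under bandit feedback (Daniely et al., 2015; Marinov and Zimmert, 2021). Ours arise although every outcome is observed.

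**Randomized learning rates.** Tiapkin et al. (2023) used Beta learning rates to perform posterior sampling within Q-learning, with guarantees for a staged algorithm. Wang et al. (2025) analyzed step-wise updates whose mean rate is of order $H/m$, where $H$ is the horizon and $m$ the visit count. We use this faster update to stabilize predictions on arbitrary sequences.

**Notation.** Let $[n]=\{1,\dots,n\}$. The simplex $\Delta_K$ has vertices $e_1,\dots,e_K$, and $\mathbf 1$ is the all-ones vector. We write $\mathrm{TV}$ for the total variation distance between laws. Logarithms are natural, and $x^0=1$. The positive constants $c,C$ are universal, while $c_K$ depends only on $K$. Their values may change between occurrences.

## 2 Problem Setup

**Forecasting protocol.** An outcome sequence $y_1,\dots,y_T\in[K]$ is fixed in advance, with $T\ge2$. In round $t$, a forecaster announces a possibly random $p_t\in\Delta_K$ and then observes $y_t$. It may know $K$ and $T$, but it is not told the loss.

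**Proper losses.** For a Borel function $\ell:\Delta_K\times[K]\to[0,1]$, write $\ell(p)=(\ell(p,y))_{y\in[K]}$. The loss is *proper* if $\langle\ell(q),q\rangle\le\langle\ell(p),q\rangle$ for all $p,q$. For $\alpha\in[0,1]$, let $\mathcal L_\alpha$ be the set of proper losses satisfying
$$\|\ell(p)-\ell(q)\|_\infty\le\|p-q\|_1^\alpha\qquad\text{for all }p,q\in\Delta_K .$$
Thus $\mathcal L_0$ contains all proper losses with range $[0,1]$, and $\mathcal L_1$ is the Lipschitz class.

**Learning goal.** A benchmark $u_1,\dots,u_T\in\Delta_K$ *switches* at $t\ge2$ if $u_t\ne u_{t-1}$. For a forecaster $\mathsf A$, define
$$R_S^\alpha(\mathsf A)=\sup\ \sum_{t=1}^T\big(\mathbb E\,\ell(p_t,y_t)-\ell(u_t,y_t)\big).$$
The supremum ranges over $\ell\in\mathcal L_\alpha$, all outcome sequences, and all benchmarks with at most $S$ switches. Clearly $R_0^\alpha\le R_1^\alpha\le\dots\le T$. The static regret $R_0^0$ is the pseudo U-calibration error of Luo et al. (2024). *Regret on an interval* means the same sum restricted to that interval, with a constant benchmark.

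## 3 Agile Forecasting with Randomized Learning Rates

### 3.1 Motivation

**Learning rates control forgetting.** Consider the running average
$$p_{t+1}=(1-w_t)p_t+w_te_{y_t}.\tag{1}$$
With independent $w_t\sim\mathrm{Beta}(1,t-1)$, the aggregated weights $w_s\prod_{k=s+1}^t(1-w_k)$ are uniform on the simplex. Each forecast then has the Dirichlet law used by Dewasurendra (2026). All past outcomes count equally, so reacting to a change takes time proportional to $t$.

**Challenges with faster rates.** Larger rates shorten this delay, but the aggregated weights are no longer Dirichlet. Wang et al. (2025) prove concentration for such weights by working with one independent rate at a time. A discontinuous loss requires a different property: the laws of $p_t$ and $p_{t+1}$ must be close in total variation. We obtain this by integrating by parts in one rate at a time.

### 3.2 Algorithm description

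A schedule $(b_t)$ is *admissible* if $b_1=0$ and $b_t\le b_{t+1}\le b_t+1$ for all $t$. We interpret $\mathrm{Beta}(1,0)$ as the point mass at $1$.

> **Algorithm 1: BetaForecast**
>
> **Require:** an admissible schedule $(b_t)$.
>
> **Initialize:** $p_1=\mathbf 1/K$.
>
> **For** $t=1,2,\dots$:
> 1. Announce $p_t$ and observe $y_t$.
> 2. Draw $w_t\sim\mathrm{Beta}(1,b_t)$ independently.
> 3. Compute $p_{t+1}$ by (1).

**Choice of schedule.** The mean learning rate is $1/(1+b_t)$. We use three admissible schedules.

- *Window $W$:* $b_t=\min\{t,W\}-1$. We call this forecaster $\mathsf B_W$.
- *Speed $a\ge1$:* $b_t=(t-1)/a$. This is the rate $\mathrm{Beta}(\frac{H+1}\kappa,\frac{m+n_0}\kappa)$ of Wang et al. (2025) with $\kappa=H+1=a$, $m=t-1$ and $n_0=0$.
- *Discount $\lambda\in(0,1)$:* $b_t=\sum_{k=1}^{t-1}\lambda^k$.

## 4 Theoretical Guarantee

Both the upper and lower bounds involve the per-round cost of a memory of length $n$,
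$$\rho_\alpha(n)=K^{(1-\alpha)/2}\,n^{-(1+\alpha)/2}.$$
In particular, $\rho_0(n)=\sqrt{K/n}$ and $\rho_1(n)=1/n$.

### 4.1 Regret guarantee for changing benchmarks

The following theorem is proved in Appendix C.

**Theorem 1.** *For every admissible schedule, $\alpha\in[0,1]$, $\ell\in\mathcal L_\alpha$, outcome sequence and benchmark, Algorithm 1 satisfies*
$$\sum_{t=1}^T\big(\mathbb E\,\ell(p_t,y_t)-\ell(u_t,y_t)\big)\le56\sum_{t=1}^T\rho_\alpha(1+b_t)+\sum_{t\ge2:\,u_t\ne u_{t-1}}b_t.\tag{2}$$
*Consequently,*
$$R_S^\alpha(\mathsf B_W)\le56\,T\rho_\alpha(W)+112\sqrt{KW}+SW.\tag{3}$$
*With the discount schedule, for every $\ell\in\mathcal L_0$ and $u\in\Delta_K$,*
$$\sum_{t=1}^T\lambda^{T-t}\big(\mathbb E\,\ell(p_t,y_t)-\ell(u,y_t)\big)\le340\sqrt{K/(1-\lambda)}.\tag{4}$$

For bounded losses, the order of (3) can also be reached by restarting a static forecaster every $W$ rounds, a standard device (Besbes et al., 2015). In that case our main finding is that the trade-off is optimal. The agile update additionally gives (4), and it avoids the factor $\log W$ that restarting the Dirichlet forecaster costs on Lipschitz losses.

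**Remark 1 (Anytime guarantee).** At speed $a$ we have $1+b_t\ge t/a$. Hence (2) gives $R_S^0\le112\sqrt{aKT}+ST/a$ at every horizon. This is the order of (3) with $W=T/a$.

**Remark 2 (Adaptive adversaries).** If outcomes may depend on past forecasts, recompute $p_t$ from $y_1,\dots,y_{t-1}$ with fresh rates in every round. Its conditional law then depends only on those outcomes. Theorem 1 applies to the conditional expected losses along each realized sequence, as in Hutter and Poland (2005).

**Memory and computation complexity.** Algorithm 1 stores one probability vector. Each round takes $O(K)$ operations and one random scalar.

### 4.2 Matching lower bound and Pareto optimality

At every time scale, a forecaster either reacts slowly or pays for its speed against a fixed benchmark. The results of this subsection are proved in Appendix D.

**Theorem 2.** *Let $n$ be an integer with $100\log T\le K\le n\le T$. Every forecaster $\mathsf A$ satisfies at least one of the following.*

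*(i) For all $\alpha\in[0,1]$ and $S\ge1$,*
$$R_S^\alpha(\mathsf A)\ge c\,\frac{\min\{Sn,T\}}{\log^\alpha(2S)}.$$
*Moreover, for each $\alpha$, some loss in $\mathcal L_\alpha$ and some outcome sequence give regret at least $cn$ on an interval of length $n$.*

*(ii) For all $\alpha\in[0,1]$, $\;R_0^\alpha(\mathsf A)\ge c\,T\rho_\alpha(n)$.*

*For $n=T$, statement (ii) always holds.*

The two alternatives match the two main terms of (3).

**Corollary 1 (Pareto frontier).** *Let $100\log T\le K\le T$. For every forecaster $\mathsf A$ there is an integer $W\in[K,T]$ such that*
$$R_S^0(\mathsf B_W)\le C\,R_S^0(\mathsf A)\qquad\text{for all }S\ge0 .$$
*If $R_0^0(\mathsf A)<cT$, with $c$ as in Theorem 2, the same $W$ satisfies $R_S^\alpha(\mathsf B_W)\le C\log^\alpha(2S)\,R_S^\alpha(\mathsf A)$ for all $\alpha\in[0,1]$ and $S\ge1$. In all cases,*
$$R_0^0(\mathsf A)^2\cdot R_1^0(\mathsf A)\ge KT^2/C.\tag{5}$$

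**Corollary 2 (Minimax rates).** *Let $K\ge100\log T$, $S\ge1$ and $SK^{1+\alpha}\le T$. With $R^\star=(K^{1-\alpha}S^{1+\alpha}T^2)^{1/(3+\alpha)}$,*
$$\frac{c\,R^\star}{\log^\alpha(2S)}\le\inf_{\mathsf A}R_S^\alpha(\mathsf A)\le C\,R^\star .$$

These bounds agree up to constants when $\alpha=0$ or $S=O(1)$.

Theorem 2 also rules out strong adaptivity. Suppose regret on every interval $I$ were at most $(K\log T)^C|I|^{1-\eta}$ for a fixed $\eta>0$. Take $K=\lceil100\log T\rceil$, and let $n$ be a sufficiently large power of $\log T$. Then (i) fails, so (ii) gives static regret $T/\mathrm{polylog}\,T$. This contradicts the assumption for large $T$.

A polynomial gap from the known-loss rate persists for constant $K$.

**Theorem 3.** *For every $K\ge4$ and every forecaster, $R_1^0(\mathsf A)\ge c_K\,T^{(2K-4)/(3K-5)}$.*

**Technical challenges.** Each individual loss can be tracked at the rate $\widetilde O(\sqrt{KST})$, so the lower bound must make different losses conflict. We split time into blocks of length $n$. Each block has a visible *marker* and a hidden bias too small to estimate within the block. One loss penalizes forecasts that omit the current marker. A second loss turns any forecast that contains the marker into a bet against the hidden bias. Under this second loss, never betting is optimal in every block. Its penalty is therefore regret against a *fixed* benchmark.

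## 5 Conclusion

For $K\ge100\log T$, a running average with Beta learning rates attains every optimal trade-off between static and switching regret for bounded proper losses, up to constants. In particular, no loss-agnostic method can tune its memory to match all windows at once.

Several questions remain. For fixed $K\ge4$, the one-switch exponent lies between $(2K-4)/(3K-5)$ and $2/3$, and we prove no separation for $K=3$. For $\alpha>0$, our bounds differ by the factor $\log^\alpha(2S)$. Finally, our upper bounds control the expected regret of each loss and do not address the expected supremum over losses.

## A Notation and Preliminaries

**Beta distribution.** Let $b>0$ and $w\sim\mathrm{Beta}(1,b)$, so that $\mathbb P(w>x)=(1-x)^b$. Then $-b\log(1-w)$ is standard exponential. Also, $(b+1)w-1$ has mean zero and variance $b/(b+2)\le1$. The second identity below is Stein's identity for this law (Döbler, 2015).

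**Lemma 1.** *For every Lipschitz $\phi:[0,1]\to\mathbb R$,*
$$b\,\mathbb E[\phi(w)-\phi(0)]=\mathbb E[(1-w)\phi'(w)],\tag{6}$$
$$\mathbb E[w(1-w)\phi'(w)]=\mathbb E[((b+1)w-1)\phi(w)].\tag{7}$$

*Proof.* Both sides of (6) equal $\int_0^1b(1-x)^b\phi'(x)\,dx$. Applying (6) to $x\phi(x)$ gives (7). ∎

**Losses from convex potentials.** Let $G$ be convex, with a Borel choice of subgradients $\nabla G$. Write
$$D_G(q,p)=G(q)-G(p)-\langle\nabla G(p),q-p\rangle\ge0 .$$
The next lemma normalizes the usual representation of proper losses (Gneiting and Raftery, 2007).

**Lemma 2.** *Suppose $L>0$ and $\|\nabla G(p)-\nabla G(q)\|_\infty\le L\|p-q\|_1^\alpha$ on $\Delta_K$. There is $\ell\in\mathcal L_\alpha$ with*
$$\langle\ell(p)-\ell(q),q\rangle=\frac{D_G(q,p)}{8L}.$$
*All points at which both $G$ and $\nabla G$ vanish have the same loss vector.*

*Proof.* Put $A(p,y)=G(p)+\langle\nabla G(p),e_y-p\rangle$ and $\Delta=\nabla G(p)-\nabla G(q)$. Then
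$$A(p,y)-A(q,y)=D_G(p,q)+\langle\Delta,e_y-p\rangle,\qquad 0\le D_G(p,q)\le\langle\Delta,p-q\rangle .$$
This difference lies between $\langle\Delta,e_y-p\rangle$ and $\langle\Delta,e_y-q\rangle$. Its absolute value is thus at most $2L\|p-q\|_1^\alpha\le4L$. The loss
$$\ell(p,y)=\frac12-\frac{A(p,y)-A(e_1,y)}{8L}$$
therefore has the required range and Hölder constant. The remaining claims, including propriety, follow by substitution. ∎

## B Properties of the Randomized Update

Fix an outcome sequence and an admissible schedule.

### B.1 A one-step identity

For $\ell\in\mathcal L_0$, the Bayes risk $\Phi(p)=\langle\ell(p),p\rangle=\min_q\langle\ell(q),p\rangle$ is concave and Lipschitz. Define
$$D_t(u)=\mathbb E\big[\langle\ell(u),p_t\rangle-\Phi(p_t)\big]\in[0,1].$$
The next lemma extends the count-deletion identity of Dewasurendra (2026) beyond Dirichlet forecasts.

**Lemma 3.** *For all $t$ and $u$,*
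$$\mathbb E\,\ell(p_{t+1},y_t)-\ell(u,y_t)=b_tD_t(u)-(b_t+1)D_{t+1}(u).$$

*Proof.* If $b_t=0$, then $p_{t+1}=e_{y_t}$ and the claim is immediate. Otherwise, condition on $p_t$. Set $p^x=(1-x)p_t+xe_{y_t}$ and $\phi(x)=\Phi(p^x)$.

The affine function $x'\mapsto\langle\ell(p^x),p^{x'}\rangle$ lies above $\phi$ and touches it at $x$. Hence, for almost every $x$,
$$(1-x)\phi'(x)=\langle\ell(p^x),e_{y_t}-p^x\rangle=\ell(p^x,y_t)-\Phi(p^x).$$
Applying (6) and averaging over $p_t$ gives
$$\mathbb E\,\ell(p_{t+1},y_t)=(b_t+1)\mathbb E\,\Phi(p_{t+1})-b_t\mathbb E\,\Phi(p_t).$$
Taking means in (1) gives $e_{y_t}=(b_t+1)\mathbb Ep_{t+1}-b_t\mathbb Ep_t$. Pair this identity with $\ell(u)$ and subtract. ∎

### B.2 Stability in total variation

**Lemma 4.** *Let $1\le r\le t$ with $t-r\le b_t/2$, and let $N=|\{s\in[r,t]:y_s=y_t\}|$. Then*
$$\mathrm{TV}(p_t,p_{t+1})\le12/\sqrt N .$$

*Proof.* We may assume $N\ge5$. Write $b=b_t$ and $y=y_t$. Then $b\ge2(N-1)\ge8$, and $b/2\le b_s\le b$ for $s\in[r,t]$. Sums below run over $s\in[r,t]$.

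**Step 1: integration by parts.** Let $I_s$ be the indicator of $y_s=y$. Track the weight of these recent occurrences by
$$x_r=0,\qquad x_{s+1}=(1-w_s)x_s+w_sI_s .$$
In $\mathbb R^{K+1}$, put $\xi_s=(p_s,x_s)$, $a_s=(e_{y_s},I_s)$, $a=(e_y,1)$ and $V_s=x_s(a-\xi_s)$. We have $\xi_{s+1}=(1-w_s)\xi_s+w_sa_s$ and $I_sa=I_sa_s$. Expanding the product that defines $V_{s+1}$ gives
$$V_{s+1}=(1-w_s)V_s+w_s(1-w_s)(I_s-x_s)(a_s-\xi_s).$$
Now $V_r=0$ and $\partial\xi_{t+1}/\partial w_s=(a_s-\xi_s)\prod_{k=s+1}^t(1-w_k)$. Unrolling the recursion yields
$$V_{t+1}=\sum_sw_s(1-w_s)(I_s-x_s)\frac{\partial\xi_{t+1}}{\partial w_s}.$$
The variable $x_s$ does not depend on $w_s$. For smooth $F$, we can therefore apply (7) to each $w_s$ with the other rates fixed:
$$\mathbb E\langle\nabla F(\xi_{t+1}),V_{t+1}\rangle=\mathbb E[F(\xi_{t+1})Z],\qquad Z=\sum_s\big((b_s+1)w_s-1\big)(I_s-x_s).\tag{8}$$

Let $f:\mathbb R^K\to[0,1]$ be smooth, and take $F(p,x)=f(p)/(x+\eta)$ with $\eta>0$. At $(p,x)=\xi_{t+1}$,
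$$\langle\nabla F,V_{t+1}\rangle=\frac{x}{x+\eta}\langle\nabla f(p),e_y-p\rangle-\frac{x(1-x)}{(x+\eta)^2}f(p).$$
Since $x_{t+1}>0$ almost surely, using (8) and letting $\eta\downarrow0$ gives
$$\big|\mathbb E\langle\nabla f(p_{t+1}),e_y-p_{t+1}\rangle\big|\le\mathbb E\frac{1+|Z|}{x_{t+1}}.$$
By (6), the left side equals $b\,|\mathbb Ef(p_{t+1})-\mathbb Ef(p_t)|$. Smooth $[0,1]$-valued functions determine total variation, so Cauchy–Schwarz gives
$$\mathrm{TV}(p_t,p_{t+1})\le\frac1b\Big(1+\sqrt{\mathbb EZ^2}\Big)\sqrt{\mathbb E\,x_{t+1}^{-2}}.\tag{9}$$

**Step 2: the second moment of $Z$.** The summands of $Z$ are martingale differences. Also $(I_s-x_s)^2\le I_s+x_s$, $x_r=0$, and $\mathbb Ex_s\le2N/b$. Therefore
$$\mathbb EZ^2\le N+(t-r)\frac{2N}b\le2N .$$

**Step 3: the negative moment.** Write $1-w_s=\exp(-E_s/b_s)$ with independent standard exponentials $E_s$. Let $\Gamma=\sum_sI_sE_s$. Since $w_s/(1-w_s)\ge E_s/b$,
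$$x_{t+1}=\sum_sI_s\frac{w_s}{1-w_s}\prod_{k=s}^t(1-w_k)\ge\frac\Gamma b\exp\Big(-\frac2b\sum_sE_s\Big).$$
Put $\theta=1-4/b$. Changing the rate of each exponential from $1$ to $\theta$ gives
$$\mathbb E\,x_{t+1}^{-2}\le b^2\,\theta^{-(t-r+1)}\frac{\theta^2}{(N-1)(N-2)}\le\frac{16b^2}{(N-1)(N-2)}\le\frac{36b^2}{N^2}.$$
The middle step uses $\theta^{-b/2}\le16$, which follows from $1-z\ge4^{-z}$ on $[0,1/2]$.

Substituting into (9) yields $\mathrm{TV}(p_t,p_{t+1})\le6(1+\sqrt{2N})/N\le12/\sqrt N$. ∎

## C Analysis: Regret Upper Bound

We prove Theorem 1. As in Kalai and Vempala (2005), split the regret of round $t$ into the look-ahead regret $\mathbb E\,\ell(p_{t+1},y_t)-\ell(u_t,y_t)$ and the stability term
$$\delta_t=\mathbb E[\ell(p_t,y_t)-\ell(p_{t+1},y_t)].$$

**Look-ahead regret.** Suppose the benchmark equals $u$ on $[r,s]$. By Lemma 3, the look-ahead regret on this interval is
$$b_rD_r(u)+\sum_{t=r+1}^s(b_t-b_{t-1}-1)D_t(u)-(b_s+1)D_{s+1}(u)\le b_r .$$
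Since $b_1=0$, summing over the constant pieces gives the last term of (2).

**Stability in one round.** Let $f=\ell(\cdot,y_t)$ and $\tau>0$. The function
$$f_\tau(p)=\inf_{q\in\Delta_K}\{f(q)+\tau^{\alpha-1}\|p-q\|_1\}$$
is $\tau^{\alpha-1}$-Lipschitz. It satisfies $0\le f-f_\tau\le\sup_{z\ge0}(z^\alpha-\tau^{\alpha-1}z)\le\tau^\alpha$. Moreover, $\mathbb E\|p_{t+1}-p_t\|_1\le2/(1+b_t)$. With $N$ as in Lemma 4 and $\tau=\sqrt N/(1+b_t)$,
$$|\delta_t|\le\frac{2\tau^{\alpha-1}}{1+b_t}+\frac{12\tau^\alpha}{\sqrt N}=14\,N^{-(1-\alpha)/2}(1+b_t)^{-\alpha}.\tag{10}$$

**Summing over rounds.** Partition $[T]$ backward from $T$, letting the block that ends at $s$ be $B=[r,s]$ with $r=s-\lfloor b_s/3\rfloor$. Here $r\ge1$ because $b_s\le s-1$. We also have $|B|\ge(1+b_s)/4$.

For $t\in B$, admissibility gives $2b_s/3\le b_t\le b_s$. Thus $t-r\le b_t/2$, and (10) applies with $N_t$, the number of occurrences of $y_t$ in $[r,t]$. Grouping rounds by outcome gives $\sum_{t\in B}N_t^{-1/2}\le2\sqrt{K|B|}$. By Jensen's inequality,
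$$\sum_{t\in B}|\delta_t|\le14\Big(\frac{3}{2(1+b_s)}\Big)^{\alpha}|B|\Big(4\sqrt{\frac K{1+b_s}}\Big)^{1-\alpha}\le56\sum_{t\in B}\rho_\alpha(1+b_t).\tag{11}$$
Summing over blocks proves (2).

**The window schedule.** Since $\rho_\alpha(t)\le\rho_0(t)$,
$$\sum_{t=1}^T\rho_\alpha(\min\{t,W\})\le T\rho_\alpha(W)+2\sqrt{KW}.$$
Together with $b_t\le W$, this proves (3).

**The discount schedule.** Here $b_{t+1}=\lambda(b_t+1)$. By Lemma 3, the discounted look-ahead regret telescopes to $-(b_T+1)D_{T+1}(u)\le0$.

Since $b_s\le\lambda/(1-\lambda)$, the weights $\lambda^{T-t}$ vary by a factor of at most $\exp(1/3)$ within a block. With $W=1/(1-\lambda)$, we have $1+b_t=W(1-\lambda^t)\ge\min\{t,W\}/2$. Hence (11) bounds the discounted stability by
$$56\exp(1/3)\sum_{t=1}^T\lambda^{T-t}\sqrt{\frac{2K}{\min\{t,W\}}}\le56\exp(1/3)\cdot3\sqrt{2KW}\le340\sqrt{KW}.$$
This proves (4). ∎

## D Analysis: Regret Lower Bounds

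Write $d_i=e_{2i-1}-e_{2i}$.

**Definition 1.** Let $2m\le K$ and $\gamma\in(0,1]$. An *$(M,m,\gamma)$-marker system* consists of $\bar q_1,\dots,\bar q_M\in\Delta_K$ and $v_1,\dots,v_M\in[-1,1]^K$ such that:

- $\langle v_j,\bar q_j\rangle=\gamma$, and $\langle v_j,\bar q_k\rangle\le-\gamma$ for $k\ne j$;
- $\langle d_i,v_j\rangle=0$ and $\bar q_j(2i-1)=\bar q_j(2i)\ge1/(16m)$ for all $i\in[m]$ and $j\in[M]$.

The lower bounds rest on two statements, proved in Appendices D.2 and D.3.

**Proposition 1.** *Let $m\le n\le T$ and $M=\lfloor T/n\rfloor$, and fix an $(M,m,\gamma)$-marker system. Put*
$$\varepsilon=\min\Big\{\gamma,\frac1{32}\sqrt{\frac mn}\Big\},\qquad\beta=\frac{4\log(2M)}\gamma .$$
*Every forecaster satisfies at least one of the following.*

*(i) For all $\alpha\in[0,1]$ and $S\ge1$, $\;R_S^\alpha\ge c\gamma^{1+2\alpha}\min\{Sn,T\}/\log^\alpha(2S)$. Also, the worst-case regret over $\mathcal L_\alpha$ on intervals of length $n$ is at least $c\gamma^{1+2\alpha}n$.*

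*(ii) For all $\alpha\in[0,1]$, $\;R_0^\alpha\ge c\,T\varepsilon^{1+\alpha}/(m+\beta)^\alpha$.*

*If $M=1$ and $v_1=\gamma\mathbf 1$, then (ii) holds.*

**Lemma 5.** *(a) If $K\ge100\log T$ and $M\le T$, there is an $(M,\lfloor K/4\rfloor,1/16)$-marker system.*

*(b) If $K\ge4$, then for every $M$ there is an $(M,1,c_KM^{-2/(K-3)})$-marker system.*

### D.1 Proofs of Theorems 2 and 3 and the corollaries

**Theorem 2.** Use Lemma 5(a). Here $m=\lfloor K/4\rfloor\ge\max\{K/8,16\log T\}$. Consequently $\varepsilon=\sqrt{m/n}/32$ and $\beta\le128\log T\le8m$. Proposition 1 now gives the two alternatives. When $n=T$, we have $M=1$ and may replace $v_1$ by $\gamma\mathbf 1$. ∎

**Corollary 1.** Let $W$ be the smallest $n\in[K,T]$ for which Theorem 2(ii) holds. If $W=K$, then $R_0^0(\mathsf A)\ge cT$. The first claim and (5) follow, and the second claim is vacuous.

Otherwise, Theorem 2(i) holds at $n=W-1\ge W/2$. Combining it with (ii) at $n=W$, for all $S\ge1$,
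$$R_S^\alpha(\mathsf A)\ge c\Big(T\rho_\alpha(W)+\frac{\min\{SW,T\}}{\log^\alpha(2S)}\Big).$$
By (3), $\sqrt{KW}\le W$ and the trivial bound $T$,
$$R_S^\alpha(\mathsf B_W)\le C\big(T\rho_\alpha(W)+\min\{SW,T\}\big).$$
For $S=\alpha=0$, use (ii) and $\sqrt{KW}\le T\rho_0(W)$ instead. Finally, $R_0^0(\mathsf A)\ge cT\sqrt{K/W}$ and $R_1^0(\mathsf A)\ge cW$ give (5). ∎

**Corollary 2.** The assumptions imply $K\le R^\star/S\le T/S$, and $T\rho_\alpha(R^\star/S)=R^\star$. Apply (3) and Theorem 2 with $W=n=\lfloor R^\star/S\rfloor$. ∎

**Theorem 3.** Take $n=\lceil T^{(2K-2)/(3K-5)}\rceil\le T$ and use Lemma 5(b). Then $M\le T^{(K-3)/(3K-5)}$, so $\gamma\ge c_KT^{-2/(3K-5)}$. Either alternative of Proposition 1 gives
$$R_1^0\ge c\min\{\gamma n,\,T/\sqrt n\}\ge c_KT^{(2K-4)/(3K-5)}.\qquad∎$$

### D.2 Proof of Proposition 1

**The environment.** Draw independent uniform signs $\sigma_{ji}$ for $j\in[M]$ and $i\in[m]$. Set
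$$q_j=\bar q_j-\frac\varepsilon m\sum_{i=1}^m\sigma_{ji}d_i .$$
Since $\varepsilon\le1/32$, each $q_j$ is a probability vector. Moreover, $\langle v_k,q_j\rangle=\langle v_k,\bar q_j\rangle$ for all $k$.

Divide the first $Mn\ge T/2$ rounds into $M$ blocks of length $n$. Given the signs, draw outcomes independently from $q_j$ in block $j$, and from $q_M$ in any remaining rounds. A lower bound on regret averaged over this construction holds for some fixed signs and outcome sequence.

For $t$ in block $j$, let
$$F_t=\{\langle v_j,p_t\rangle\ge\gamma/2\}$$
be the event that the forecast contains the current marker. We distinguish two cases according to $\sum_{t\le Mn}\mathbb P(F_t)$. This quantity does not depend on $\alpha$ or $S$.

**Building blocks for the losses.** For nonempty $J\subseteq[M]$, put $\beta_J=4\log(2|J|)/\gamma\in[1,\beta]$ and
$$g_J(p)=\frac1{\beta_J}\log\Big(\frac1{|J|}\sum_{k\in J}\exp\big(\beta_J\langle v_k,p\rangle\big)\Big).$$
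Set $g_\varnothing\equiv-\gamma$. These functions are convex. For nonempty $J$,
$$\max_{k\in J}\langle v_k,p\rangle-\frac\gamma4\le g_J(p)\le\max_{k\in J}\langle v_k,p\rangle .\tag{12}$$
The gradient is $\sum_{k\in J}\pi_kv_k$, where the weights
$$\pi_k=|J|^{-1}\exp\big(\beta_J(\langle v_k,p\rangle-g_J(p))\big)$$
sum to one. The Hessian is $\beta_J$ times the covariance of $v_k$ under $\pi$. Therefore $\|\nabla g_J\|_\infty\le1$ and
$$\|\nabla g_J(p)-\nabla g_J(q)\|_\infty\le\min\{2,\beta_J\|p-q\|_1\}\le2\beta_J^\alpha\|p-q\|_1^\alpha .\tag{13}$$

Let $\psi(z)=\max\{z,0\}^{1+\alpha}/(1+\alpha)$, a one-sided version of the power potential used by Frongillo et al. (2026b). Take $\psi'(z)=z^\alpha$ for $z>0$ and $\psi'(z)=0$ otherwise. Then $|\psi'(z)-\psi'(z')|\le|z-z'|^\alpha$ and $\psi(z)\le z\psi'(z)$.

For smooth convex $h$, the function $\psi\circ h$ is convex with subgradient $\psi'(h)\nabla h$. The last inequality gives
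$$D_{\psi\circ h}(q,p)\ge\psi(h(q))-\psi'(h(p))\big[h(p)+\langle\nabla h(p),q-p\rangle\big].\tag{14}$$

#### Case 1: $\sum_{t\le Mn}\mathbb P(F_t)<Mn/2$

Fix $S\ge1$. Let $J$ consist of the $\min\{\lceil S/2\rceil,M\}$ blocks with the largest expected number of failures of $F_t$. Together they contain at least $|J|n/2$ failures in expectation.

**The loss.** Take $h=g_J-\gamma/2$ and $G=\psi\circ h$. On $\Delta_K$, the function $h$ is $1$-Lipschitz and at most $1$. By (13), Lemma 2 applies with $L=3\beta_J^\alpha$.

**The benchmark.** After the last block of $J$, change the environment so that it keeps that block's distribution. This does not affect earlier forecasts. Use the benchmark $q_j$ on each block $j\in J$, including this continuation.

For $k\notin J$, (12) gives $h(q_k)<0$, so all these $q_k$ have the same loss vector. Use any one of them on all other blocks. The benchmark has at most $2|J|-1\le S$ switches. It minimizes the expected loss in every round, so every round has nonnegative expected regret.

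**The cost of a failure.** Let $j\in J$ and $\langle v_j,p\rangle<\gamma/2$. By (12), $h(q_j)\ge\gamma/4$. We claim that
$$D_G(q_j,p)\ge\psi(\gamma/4)\ge\gamma^{1+\alpha}/32.\tag{15}$$
If $h(p)\le0$, this follows from (14). Otherwise $g_J(p)>\gamma/2>\langle v_j,p\rangle$, which forces $|J|\ge2$ and $\pi_j<1/|J|\le1/2$. In that case,
$$g_J(p)+\langle\nabla g_J(p),q_j-p\rangle=\sum_{k\in J}\pi_k\langle v_k,q_j\rangle-\frac1{\beta_J}\sum_{k\in J}\pi_k\log(|J|\pi_k)\le\gamma(2\pi_j-1)\le0 .$$
The bracket in (14) is negative, and (15) follows again.

The expected regret is therefore at least
$$\frac{|J|n}2\cdot\frac{\gamma^{1+\alpha}}{32}\cdot\frac1{24\beta_J^\alpha}.$$
Since $|J|n\ge\min\{Sn,T\}/2$ and $\beta_J\le4\log(2S)/\gamma$, this is the bound in (i). For $S=1$, all the regret we counted occurs in one block, which proves the interval statement.

#### Case 2: $\sum_{t\le Mn}\mathbb P(F_t)\ge Mn/2$

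This case always holds when $M=1$ and $v_1=\gamma\mathbf 1$.

**The loss.** Put $\mu=2\varepsilon/(m\gamma)\le2/m$ and $\delta=\mu\gamma/8=\varepsilon/(4m)$. For $i\in[m]$ and $s\in\{-1,1\}$, let $J(i,s)=\{j:\sigma_{ji}=s\}$. Define
$$h_{i,s}(p)=s\langle d_i,p\rangle+\mu\,g_{J(i,s)}(p)-\delta,\qquad G=\sum_{i,s}\psi\circ h_{i,s}.$$
Its subgradient is
$$\nabla G=\sum_{i,s}\psi'(h_{i,s})\big(sd_i+\mu\nabla g_{J(i,s)}\big).$$
Let $p,q\in\Delta_K$ and $z=\|p-q\|_1$. Each $h_{i,s}$ changes by at most $3z$ between them. We bound the change of $\nabla G$ in $\|\cdot\|_\infty$ in three parts.

- The vectors $d_i$ have disjoint supports, so the terms $\psi'(h_{i,s})sd_i$ contribute at most $6z^\alpha$.
- Changing the coefficients of $\mu\nabla g_{J(i,s)}$ contributes at most $2m\mu\cdot3z^\alpha\le12z^\alpha$.
- We have $h_{i,s}(q)\le|\langle d_i,q\rangle|+\mu$, and these upper bounds average to at most $3/m$. Jensen's inequality gives $\sum_{i,s}\psi'(h_{i,s}(q))\le2m(3/m)^\alpha$. By (13), changing the gradients $\nabla g_{J(i,s)}$ contributes at most $24(\beta/m)^\alpha z^\alpha$.

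Thus Lemma 2 applies with $L=42(1+\beta/m)^\alpha$.

**One benchmark is optimal in all blocks.** Note that $\langle d_i,q_j\rangle=-\mu\gamma\sigma_{ji}$. If $s=\sigma_{ji}$, then $g_{J(i,s)}(q_j)\le\gamma$ by (12). If $s=-\sigma_{ji}$, then $j\notin J(i,s)$, so $g_{J(i,s)}(q_j)\le-\gamma$. In both cases,
$$h_{i,s}(q_j)\le-\delta .$$
Hence $G$ and $\nabla G$ vanish at every $q_j$. The constant benchmark $q_1$ therefore minimizes the expected loss in every round.

By convexity, the bracket in (14) is at most $h_{i,s}(q_j)$. It follows that
$$D_G(q_j,p)\ge\delta\sum_{i,s}\psi'(h_{i,s}(p)).$$
For $t$ in block $j$, define the event
$$E_{t,i}=F_t\cap\{\sigma_{ji}\langle d_i,p_t\rangle\ge0\}.$$
On this event, (12) gives $h_{i,\sigma_{ji}}(p_t)\ge\mu\gamma/4-\delta=\delta$. Averaging the regret over signs and outcomes,
$$R_0^\alpha\ge\frac{\delta^{1+\alpha}}{8L}\sum_{t\le Mn}\sum_{i=1}^m\mathbb P(E_{t,i}).\tag{16}$$

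**The signs cannot be learned in time.** We use Assouad's argument (see Tsybakov, 2009). Fix all signs except $\sigma_{ji}$, and let $\mathbb P_\pm$ be the two resulting laws of $p_t$. Put $a=\bar q_j(2i)$ and $x=\varepsilon/m\le a/2$. The Kullback–Leibler divergence between the two versions of $q_j$ is
$$2x\log\frac{a+x}{a-x}\le\frac{8x^2}a\le\frac{128\varepsilon^2}m\le\frac1{8n}.$$
At most $n$ earlier outcomes depend on this sign, and the forecaster never sees the loss. Pinsker's inequality therefore gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/4$. Consequently,
$$\mathbb P_+\big(F_t,\ \langle d_i,p_t\rangle\ge0\big)+\mathbb P_-\big(F_t,\ \langle d_i,p_t\rangle\le0\big)\ge\max\{\mathbb P_+(F_t),\mathbb P_-(F_t)\}-\tfrac14 .$$
Averaging over the signs yields $\mathbb P(E_{t,i})\ge\frac12(\mathbb P(F_t)-\frac14)$. The double sum in (16) is thus at least $mMn/8\ge mT/16$. Substituting $\delta$ and $L$ proves (ii). ∎

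### D.3 Proof of Lemma 5

**Part (a).** Let $m=\lfloor K/4\rfloor\ge16\log T$. By Hoeffding's inequality, two independent uniform vectors in $\{-1,1\}^m$ have inner product above $m/2$ with probability at most $\exp(-m/8)\le T^{-2}$. A union bound gives $x_1,\dots,x_M\in\{-1,1\}^m$ with $\langle x_j,x_k\rangle\le m/2$ for $j\ne k$. Set
$$\bar q_j=\frac1{4m}\Big(\sum_{k=1}^{4m}e_k+\sum_{i=1}^mx_{ji}d_{m+i}\Big),\qquad v_j=\frac12\sum_{i=1}^mx_{ji}d_{m+i}-\frac3{16}\mathbf 1 .$$
Then
$$\langle v_j,\bar q_k\rangle=\frac{\langle x_j,x_k\rangle}{4m}-\frac3{16}.$$
This equals $1/16$ for $k=j$ and is at most $-1/16$ otherwise. On the first $2m$ coordinates, $v_j$ is constant and $\bar q_j$ equals $1/(4m)$. The remaining conditions follow.

**Part (b).** The subspace orthogonal to $\mathbf 1$ and $d_1$ has dimension $K-2$. By a volume argument, its Euclidean unit sphere contains points $x_1,\dots,x_M$ at pairwise distance at least $\eta=c_KM^{-1/(K-3)}\le1$.

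Let $\bar q$ put mass $1/4$ on each of the first two outcomes and spread the rest uniformly. Set
$$\bar q_j=\bar q+\frac{x_j}{8K},\qquad v_j=\frac13\Big[x_j-\Big(\langle x_j,\bar q\rangle+\frac{1-\eta^2/4}{8K}\Big)\mathbf 1\Big].$$
Then $\bar q_j\in\Delta_K$, $\bar q_j(1)=\bar q_j(2)\ge1/16$, $\|v_j\|_\infty\le1$ and $\langle d_1,v_j\rangle=0$. Finally,
$$\langle v_j,\bar q_k\rangle=\frac{\eta^2/4-\|x_j-x_k\|_2^2/2}{24K},$$
so Definition 1 holds with $\gamma=\eta^2/(96K)$. ∎
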